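\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\GL}{\mathrm{GL}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\title{Reversal and classification of the fast-slow reduction for\\
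finite-state actor-critic mean dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner whose policy moves slowly relative to the mixing time is expected to
follow the gradient of its average reward. We determine what it can follow
instead. We study the mean dynamics of an actor $\theta$ on a torus, a tabular
critic with time constant $\varepsilon$, and a state law obeying
$\delta\dot\mu=Q_\theta^*\mu$, when the average reward is $cJ(\theta)$ with $c$
small. If the equilibrated states form a normally attracting global attractor
at $c=0$, then to leading order the policy obeys
$\Gamma(\theta)\dot\theta=c\nabla J(\theta)$ for an explicit matrix field
$\Gamma$. We classify the fields that occur. For $\varepsilon=\delta$ they are
exactly the Riemannian metrics. For $\varepsilon\neq\delta$, which includes a
perfect critic, they are exactly the null-homotopic fields of matrices with
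positive determinant whose skew part is an exact two-form. In even dimension
this yields a finite environment that contributes nothing to the average reward
of any policy and turns gradient ascent into gradient descent: for Morse $J$,
almost every trajectory in the phase space converges to a local minimum of the
reward. In dimension at least three, a Morse objective places only a
topological constraint on the reduced vector field.
\end{abstract}

\section{Introduction}

A recommendation system trains on a population that is still adjusting to its
earlier policies. The policy gradient theorem, however, refers to the
stationary population of the current policy. The usual justification for
ignoring the difference is a separation of timescales. If the policy changes
little during one mixing time, the population is nearly stationary, the value
estimate is nearly correct, and the learner should nearly perform gradient
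ascent.

Prytula \cite{Pry} proposed to examine this reasoning on the enlarged phase
space of actor, critic and state law $(\theta,w,\mu)$, with
$\delta\dot\mu=Q_\theta^*\mu$. That paper constructs a compact global attractor
and proves, for a fixed model, that it approaches the attractor of the
invariant-law system $\mu=\mu_\theta$ upper semicontinuously as $\delta\to0$.
It leaves open what the flow on the attractor can be at a given $\delta$, and
whether slow motion of the policy is by itself enough to justify the
invariant-law system.

We study these questions in the setting most favorable to the learner. The
critic is tabular and solves the Bellman equation with time constant
$\varepsilon\geq0$, so the equilibria are exactly the critical points of the
average reward. The average reward is $cJ$ with $c$ small. The policy then
moves at speed $O(c)$, while the mixing time does not depend on $c$. With actor
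gain $\eta$, substituting the stationary law and the true value function
$w_\theta$ predicts $\dot\theta=\eta c\nabla J$.

We prove three results. The first identifies the correct reduction
(Theorem~\ref{thm:reduction}). Under a stability hypothesis at $c=0$, both
$\mu-\mu_\theta$ and $w-w_\theta$ are $O(c)$ on the whole global attractor, but
the policy obeys
\[
\dot\theta=c\,\Gamma(\theta)^{-1}\nabla J+O(c^2|\nabla J|),
\qquad
\Gamma=\eta^{-1}I+\delta\,(\partial w_\theta)^\top\partial\mu_\theta
+\varepsilon\,(\partial\mu_\theta)^\top\partial w_\theta .
\]
The second and main result determines all possible fields $\Gamma$
(Theorem~\ref{thm:class}). If $\varepsilon=\delta$, they are the Riemannian
metrics, so the learner always ascends. If $\varepsilon\neq\delta$, there is one
cohomological restriction, one homotopical restriction, and no other. The third
result describes the dynamics that this freedom allows. In even dimension one
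can have $\Gamma=-\eta^{-1}I$. The reward then decreases along every nonconstant
orbit of the attractor, and almost every initial condition leads to a local
minimum (Corollary~\ref{cor:reversal}). This happens even with a perfect critic
and an arbitrarily small prescribed $\delta>0$. In dimension at least three,
the reduced vector fields for a Morse objective are exactly the fields
$M\nabla J$ with $M$ null-homotopic in $\GL_d^+$ (Theorem~\ref{thm:fields}).

Convergence proofs for actor-critic methods let the ratio of step sizes vanish
\cite{KB,KT} or take it small in terms of constants of the model
\cite{OG,CZ,HC}. Joint optimization and sampling is treated in the same way
\cite{Mar}. Our environments depend on $(\varepsilon,\delta,\eta)$ and lie
outside those regimes. Convergence to bad policies is known when the update is
biased, through discounting \cite{NT} or aliasing \cite{Goz}, whereas here it is
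unbiased at equilibrium. The local eigenvalue equation in
Lemma~\ref{lem:spectral} is a version of one used in one-shot optimization
\cite{Gri,BHV}, and changing the stability of an orbit by a feedback that
vanishes on it is a familiar idea in control \cite{Pyr}. The reduction is of
Tikhonov--Fenichel type \cite{Fen}, and the symmetric and skew parts of $\Gamma$
are analogous to thermodynamic friction \cite{SC} and geometric magnetism
\cite{BR}. The contribution here is the global classification. Its proof builds
globally stable environments from a cascade of slow, weakly coupled layers, and
uses Nash's free-map device \cite{Nash} and Gromov's convex integration
\cite{Gro}.

\section{Model}

Let $\Theta:=(\R/2\pi\Z)^d$. A \emph{model} consists of a finite set $S$,
generator matrices $Q_\theta$ on $S$, and reward vectors $r_\theta\in\R^S$, both
depending smoothly on $\theta\in\Theta$. All models are required to satisfy the
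following condition.

\begin{assumption}\label{ass:mix}
For every $\theta$, the generator $Q_\theta$ has a unique stationary law
$\mu_\theta$.
\end{assumption}

Write $\Delta_S$ for the probability simplex, $\cZ\subset\R^S$ for the vectors
with zero sum, and $\Pi$ for the orthogonal projection onto $\cZ$. Put
$A_\theta:=\Pi Q_\theta|_{\cZ}$. Its transpose is $Q_\theta^*|_{\cZ}$, which is
Hurwitz by Assumption~\ref{ass:mix}. Hence $\mu_\theta$, the objective
$J(\theta):=\mu_\theta\cdot r_\theta$, and the relative value function
$w_\theta:=-A_\theta^{-1}\Pi r_\theta$ are smooth, and
$r_\theta+Q_\theta w_\theta=J(\theta)\mathbf 1$.

Fix $\eta>0$ and $\varepsilon,\delta\geq0$ with $\varepsilon+\delta>0$. With
$L(\theta,w,\mu):=\mu\cdot(r_\theta+Q_\theta w)$, the mean dynamics on
$\Theta\times\cZ\times\Delta_S$ are
\begin{equation}\label{eq:main}
\dot\theta=\eta\,\nabla_\theta L(\theta,w,\mu),
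\qquad
\varepsilon\dot w=\Pi(r_\theta+Q_\theta w),
\qquad
\delta\dot\mu=Q_\theta^*\mu .
\end{equation}
If $\varepsilon=0$, we delete $w$ from the phase space and insert $w=w_\theta$
after differentiating $L$. This is the perfect critic. If $\delta=0$, we do the
same with $\mu=\mu_\theta$.

For a Markov decision process with rates $q^a_{ij}$, rewards $r_{i,a}$ and
policy $\pi_\theta$, the actor field is the usual one,
\[
\nabla_\theta L=\sum_{i,a}\mu_i\,\pi_\theta(a\mid i)
\Bigl(r_{i,a}+\sum_{j\neq i}q^a_{ij}(w_j-w_i)\Bigr)
\nabla_\theta\log\pi_\theta(a\mid i).
\]
The critic is mean TD(0) with steps normalized by the state frequencies. It
replaces the ridge regression of immediate rewards used in \cite{Pry}.

\begin{remark}\label{rem:mdp}
Every model whose transition graph does not depend on $\theta$ comes from a
finite Markov decision process with a softmax policy and smooth logits. At a
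state with $k$ outgoing edges, the vector of rates and reward stays in the
interior of a box $[0,b]^k\times[-b,b]$. Take the vertices as actions and draw
their coordinates independently with the required means. All environments
constructed below are of this kind. The boxed actor
$\dot\vartheta_j=\eta(R^2-\vartheta_j^2)\partial_{\vartheta_j}L$ of \cite{Pry}
is the special case $\vartheta_j=R\sin\theta_j$ of the actor in \eqref{eq:main}.
\end{remark}

The \emph{product} of two models has state space $S_1\times S_2$, generator
$Q^1_\theta\otimes I+I\otimes Q^2_\theta$, and reward
$r^1_\theta(i)+r^2_\theta(j)$. It satisfies Assumption~\ref{ass:mix}, and its
objective is $J^1+J^2$.

We use Euclidean and operator norms, and $|\cdot|_\infty$ denotes the supremum
over $\R$ or over $\Theta$. For a function of time and $\gamma\geq0$, set
\[
\|f\|_\gamma:=\sup_{t\leq0}e^{\gamma t}|f(t)|.
\]

\section{Global attractor}

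We first show that mixing under fixed policies implies mixing along every
policy path. This property is a separate hypothesis in \cite{Pry}. The argument
is of the kind used for consensus systems \cite{Mor}.

\begin{proposition}\label{prop:attractor}
There are $C,\gamma_0>0$ such that, for every measurable path $\theta(\cdot)$,
the propagators of $\dot y=A_{\theta(t)}y$ and $\dot y=A_{\theta(t)}^\top y$ from
time $s$ to time $t\geq s$ have norm at most $Ce^{-\gamma_0(t-s)}$.
System~\eqref{eq:main} has a compact global attractor, and it projects onto
$\Theta$.
\end{proposition}

\begin{proof}
Let $O_\theta$ be the off-diagonal part of $Q_\theta$, and let $\bar q$ bound all
exit rates. By Assumption~\ref{ass:mix} some state is reachable from all others,
so $e^{O_\theta/2}$ has a strictly positive column. Cover $\Theta$ by open sets
$U_1,\dots,U_n$ such that $O_\theta\geq\frac12O_{\theta_l}$ entrywise on $U_l$,
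for some $\theta_l\in U_l$.

During any interval of length $n$, the path spends time at least $1$ in some
$U_l$. Expand the propagator of the nonnegative matrix $Q_{\theta(t)}+\bar qI$ in
its Peano--Baker series. This shows that the propagator of
$\dot y=Q_{\theta(t)}y$ over the interval dominates
$e^{-n\bar q}e^{O_{\theta_l}/2}$. The same holds for the transposed propagator of
$\dot y=Q_{\theta(t)}^*y$. Both matrices are therefore stochastic with a column
bounded below by a fixed positive number. By Doeblin's argument, the first
equation contracts the oscillation $\max y-\min y$, and the second contracts the
$\ell^1$ norm on $\cZ$, by a fixed factor. Iteration gives the decay.

Variation of constants now gives a compact absorbing set, and hence a global
attractor \cite{Rob}. Fix $(w(0),\mu(0))$. The map $\theta(0)\mapsto\theta(t)$ is
homotopic to the identity of $\Theta$, so it is onto. Letting $t\to\infty$ shows
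that every $\theta$ lies under a point of the attractor.
\end{proof}

The attractor is the union of all bounded solutions defined for every $t\in\R$.
We call these solutions \emph{complete}. By Proposition~\ref{prop:attractor},
every continuous path $\theta:\R\to\Theta$ determines exactly one bounded
solution $(w,\mu)$ of the last two equations in \eqref{eq:main}, with a bound
independent of the path. Uniqueness has two consequences. This $w$ depends
linearly on the reward. In a product model, complete solutions satisfy
$w(i,j)=w^1(i)+w^2(j)$ and $\mu=\mu^1\otimes\mu^2$, so that $L=L^1+L^2$.

\section{Friction at a fixed policy}

We now write the system in terms of the error
$\xi:=(w-w_\theta,\mu-\mu_\theta)$. Let
$\partial w_\theta,\partial\mu_\theta:\R^d\to\cZ$ be the differentials in
$\theta$, and define the $\theta$-dependent matrices
\[
N:=\diag\bigl(\varepsilon^{-1}A_\theta,\ \delta^{-1}A_\theta^\top\bigr),
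\qquad
E:=\begin{pmatrix}\partial w_\theta\\ \partial\mu_\theta\end{pmatrix},
\qquad
G:=\begin{pmatrix}\varepsilon(\partial\mu_\theta)^\top&
\delta(\partial w_\theta)^\top\end{pmatrix}.
\]
A block with zero time constant is deleted. The Bellman equation gives
$L=J+(\mu-\mu_\theta)\cdot A_\theta(w-w_\theta)$. Differentiating in $\theta$, we
find that \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:error}
\eta^{-1}\dot\theta=\nabla_\theta L=\nabla J-GN\xi+q,
\qquad
\dot\xi=N\xi-E\dot\theta,
\end{equation}
where $q_k:=(\mu-\mu_\theta)\cdot(\partial_kA_\theta)(w-w_\theta)$. The second
equation holds along any differentiable path. By
Proposition~\ref{prop:attractor}, its bounded solution satisfies
\begin{equation}\label{eq:lag}
\|\xi\|_\gamma\leq C\|\dot\theta\|_\gamma
\qquad\text{for all sufficiently small }\gamma\geq0 .
\end{equation}

For $\re s\geq0$, put
$T(\theta,s):=(\partial\mu_\theta)^\top(I-sA_\theta^{-1})^{-1}\partial w_\theta$
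and
\begin{equation}\label{eq:Gamma}
\Gamma(\theta,s):=\eta^{-1}I+G(I-sN^{-1})^{-1}E
=\eta^{-1}I+\varepsilon T(\theta,\varepsilon s)+\delta T(\theta,\delta s)^\top .
\end{equation}
This tends to $\eta^{-1}I$ as $|s|\to\infty$, uniformly in $\theta$. The
\emph{friction field} of the model is
\[
\Gamma(\theta):=\Gamma(\theta,0)=\eta^{-1}I+GE .
\]

\begin{lemma}\label{lem:spectral}
Let $\re s\geq0$ and $B:=(I+\eta EG)N$.
\begin{enumerate}
\item[(i)] $\det(sI-B)=\det(sI-N)\det(\eta\Gamma(\theta,s))$.
\item[(ii)] The equilibria of \eqref{eq:main} are the points with $\xi=0$ and
$\nabla J=0$. At such a point, $s$ is an eigenvalue of the linearization if and
only if $\det(s\Gamma(\theta,s)-\nabla^2J)=0$.
\item[(iii)] $T$ is linear in the reward and additive under products.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the matrix determinant lemma, together with
$-N(sI-N)^{-1}=(I-sN^{-1})^{-1}$. The equilibria are read off from
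\eqref{eq:error}. An eigenvector $(v,\xi)$ satisfies $\xi=-s(sI-N)^{-1}Ev$, and
substitution in the first equation gives $s\Gamma(\theta,s)v=\nabla^2J\,v$. This
computation is reversible. For (iii), $w_\theta$ is linear in the reward. In a
product, $A_\theta$ acts separately on the two terms of $w^1(i)+w^2(j)$, and the
marginals of $\partial\mu_\theta$ are $\partial\mu^1_\theta$ and
$\partial\mu^2_\theta$.
\end{proof}

A model is \emph{neutral} if its objective vanishes identically. In that case
every point of
\[
\cE:=\{(\theta,w_\theta,\mu_\theta):\theta\in\Theta\}
\]
is an equilibrium. A fast-slow reduction requires this graph to attract, both
globally and at the linear level.

\begin{definition}\label{def:stable}
A neutral model is \emph{stable} if
\begin{enumerate}
\item[(S1)] its global attractor is $\cE$, and
\item[(S2)] $\Gamma(\theta,s)$ is invertible for all $\theta\in\Theta$ and
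$\re s\geq0$.
\end{enumerate}
\end{definition}

By Lemma~\ref{lem:spectral}(i), condition (S2) says that the normal
linearization $B(\theta)$ is Hurwitz for every $\theta$. The one-state model with
zero reward is stable and has $\Gamma=\eta^{-1}I$.

\section{Fast-slow reduction}

The basic estimate describes how a stable neutral model responds to a small,
slowly varying force on the actor.

\begin{lemma}\label{lem:response}
For a stable neutral model there are $a_*,\gamma_*,C>0$ with the following
property. Let $f=f_1+f_2$, where $f_1:\R\to\R^d$ is $C^1$, $f_2$ is continuous,
and $a:=|f_1|_\infty+|f_2|_\infty\leq a_*$. Replace the actor equation by
$\dot\theta=\eta(\nabla_\theta L+f)$. Then every complete solution satisfies, for
$0\leq\gamma\leq\gamma_*$,
\[
\|\dot\theta-\Gamma(\theta)^{-1}f_1\|_\gamma
\leq C\bigl(\|f_2\|_\gamma+\|\dot f_1\|_\gamma+a\|f_1\|_\gamma\bigr).
\]
\end{lemma}

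\begin{proof}
We claim that $|\xi|_\infty\to0$ as $a\to0$, uniformly over complete solutions.
Otherwise, after time translations, there are complete solutions with $a\to0$
and $|\xi(0)|$ bounded away from zero. They are uniformly bounded and uniformly
Lipschitz. A subsequence converges locally uniformly to a complete unforced
solution with $\xi(0)\neq0$, contrary to (S1).

Hence $|\dot\theta|_\infty$ is also small when $a_*$ is small. By (S2), the
equation $B^\top P+PB=-I$ has a smooth positive definite solution $P(\theta)$. We
may assume $|\frac{d}{dt}P(\theta(t))|\leq\frac12$. The function $y\cdot Py$ then
shows that $\dot y=B(\theta(t))y$ is exponentially stable, with constants
depending only on the model. So there is $\gamma_*>0$ such that bounded solutions
of $\dot y=By+h$ obey
\begin{equation}\label{eq:gain}
|y|_\infty\leq C|h|_\infty,
\qquad
\|y\|_\gamma\leq C\|h\|_\gamma\quad(0\leq\gamma\leq\gamma_*).
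\end{equation}

The forced version of \eqref{eq:error} reads
\[
\dot\theta=\eta(f-GN\xi+q),\qquad \dot\xi=B\xi-\eta E(f+q),\qquad
|q|\leq C|\xi|^2 .
\]
Since $|\xi|_\infty$ is small, \eqref{eq:gain} allows us to absorb $q$. We obtain
$|\xi|_\infty+|\dot\theta|_\infty\leq Ca$ and $\|\xi\|_\gamma\leq C\|f\|_\gamma$.
Therefore $\|q\|_\gamma\leq Ca\|f\|_\gamma$.

Put $\zeta:=\xi-\eta B^{-1}Ef_1$. Then
\[
\dot\zeta=B\zeta-\eta E(f_2+q)-\eta\frac{d}{dt}\bigl(B^{-1}Ef_1\bigr),
\]
so $\|\zeta\|_\gamma\leq C(\|f_2\|_\gamma+\|\dot f_1\|_\gamma+a\|f_1\|_\gamma)$ by
\eqref{eq:gain}. Finally, $NB^{-1}=(I+\eta EG)^{-1}$ gives
$\eta(I-\eta GNB^{-1}E)=\eta(I+\eta GE)^{-1}=\Gamma^{-1}$. Thus
\[
\dot\theta-\Gamma^{-1}f_1=\eta(f_2+q-GN\zeta),
\]
and the estimate follows.
\end{proof}

\begin{theorem}\label{thm:reduction}
Let $(Q,r)$ be a stable neutral model with friction field $\Gamma$. Let
$\rho_\theta\in\R^S$ be smooth and put $J(\theta):=\mu_\theta\cdot\rho_\theta$, so
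that the model $(Q,r+c\rho)$ has objective $cJ$. There are $c_0,C>0$ such that,
for $0<c\leq c_0$, every point of the global attractor $\cA_c$ of this model
satisfies
\[
|w-w_\theta|+|\mu-\mu_\theta|\leq Cc\,|\nabla J(\theta)|,
\qquad
\bigl|\dot\theta-c\,\Gamma(\theta)^{-1}\nabla J(\theta)\bigr|
\leq Cc^2|\nabla J(\theta)| .
\]
Here $w_\theta$ is the value function for the reward $r+c\rho$.
\end{theorem}

\begin{proof}
Take a complete solution that passes through the given point at time $0$. Write
$w=w^r+cw^\rho$, where $w^r$ and $w^\rho$ are the bounded critics for the rewards
$r$ and $\rho$ along its policy path. Then $(\theta,w^r,\mu)$ is a complete
solution of the neutral model with force
$f=c\nabla_\theta L^\rho(\theta,w^\rho,\mu)$, where $L^\rho$ belongs to
$(Q,\rho)$.

Set $f_1:=c\nabla J(\theta)$ and $f_2:=f-f_1$, and fix a small $\gamma>0$
independent of $c$. We have $a\leq Cc$. Applying \eqref{eq:error} and
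\eqref{eq:lag} to $(Q,\rho)$, and using $|\mu-\mu_\theta|\leq2$, gives
$\|f_2\|_\gamma+\|\dot f_1\|_\gamma\leq Cc\|\dot\theta\|_\gamma$.
Lemma~\ref{lem:response} yields
\[
\|\dot\theta-c\Gamma^{-1}\nabla J\|_\gamma
\leq Cc\|\dot\theta\|_\gamma+Cc^2\|\nabla J\|_\gamma .
\]
For small $c$ it follows that
\begin{equation}\label{eq:weighted}
\|\dot\theta\|_\gamma\leq Cc\|\nabla J\|_\gamma,
\qquad
\|\dot\theta-c\Gamma^{-1}\nabla J\|_\gamma\leq Cc^2\|\nabla J\|_\gamma .
\end{equation}
For $t\leq0$ we have
\[
|\nabla J(\theta(t))|\leq|\nabla J(\theta(0))|
+C\gamma^{-1}e^{-\gamma t}\|\dot\theta\|_\gamma .
\]
Hence $\|\nabla J\|_\gamma\leq|\nabla J(\theta(0))|+Cc\|\nabla J\|_\gamma$, and so
$\|\nabla J\|_\gamma\leq2|\nabla J(\theta(0))|$ for small $c$. Insert this into
\eqref{eq:weighted} and \eqref{eq:lag}, whose constant is uniform for $c\leq1$.
\end{proof}

\begin{remark}\label{rem:task}
The theorem applies to the product of a stable neutral model with an arbitrary
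second model whose rewards are multiplied by $c$. At $c=0$ the second factor has
$w^2=0$ and $L^2=0$ on complete solutions, and it has $T=0$. The product is
therefore stable with the same friction field. In this way one neutral
environment imposes the same $\Gamma$ on every weakly rewarded task.
\end{remark}

\begin{corollary}\label{cor:definite}
In Theorem~\ref{thm:reduction}, suppose that $J$ is Morse, that $\Gamma$ is
symmetric and positive definite, and that $c$ is small. Then $J$ increases
strictly along every nonconstant orbit in $\cA_c$. Every solution converges to an
equilibrium, and for Lebesgue almost every initial condition the limiting policy
is a local maximum of $J$. If $\Gamma$ is symmetric and negative definite, the
same holds with ``decreases'' and ``minimum''.
\end{corollary}

\begin{proof}
On $\cA_c$ we have
$\frac{d}{dt}J=c\nabla J\cdot\Gamma^{-1}\nabla J+O(c^2|\nabla J|^2)$, and points
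with $\nabla J=0$ are equilibria. Thus $J$ is a strict Lyapunov function on
$\cA_c$, and there are finitely many equilibria. The $\omega$-limit set of any
solution lies in $\cA_c$ and is connected and internally chain transitive. In the
presence of a strict Lyapunov function with finitely many values at equilibria,
such a set consists of equilibria \cite[Sections~5 and~6]{Ben}. It is therefore
a single point.

Let $\theta_*$ be a critical point that is not of the asserted type. Then
$\Gamma^{-1}\nabla^2J(\theta_*)$ has a positive eigenvalue. By
Lemma~\ref{lem:spectral}, $s=c\lambda$ with $\re\lambda>0$ is an eigenvalue of the
linearization if and only if
\[
\det\bigl(\lambda\,[\Gamma(\theta_*,c\lambda)+O(c)]-\nabla^2J(\theta_*)\bigr)=0 .
\]
The left side is holomorphic in $\lambda$ and converges locally uniformly to
$\det(\lambda\Gamma-\nabla^2J)$. By Hurwitz's theorem the equilibrium has an
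eigenvalue with positive real part for small $c$. Solutions converging to it
eventually lie in a local center-stable manifold of positive codimension
\cite{Shub}, so their initial conditions form a null set.
\end{proof}

\section{Classification of the reduced systems}

We now determine which friction fields occur. Put $\sk Y:=Y-Y^\top$. For a smooth
$\alpha:\Theta\to\R^d$, put
$(d\alpha)_{kl}:=\partial_k\alpha_l-\partial_l\alpha_k$. Let $\cF$ be the vector
space of smooth fields $Y:\Theta\to\R^{d\times d}$ whose skew part is exact,
meaning that $\sk Y=d\alpha$ for some $\alpha$. Write $\GL_d^+$ for the matrices
with positive determinant.

\begin{theorem}\label{thm:class}
Fix $d$, $\eta$, $\varepsilon$ and $\delta$, and let
$\Gamma:\Theta\to\R^{d\times d}$ be smooth.
\begin{enumerate}
\item[(i)] If $\varepsilon=\delta$, then $\Gamma$ is the friction field of a
stable neutral model if and only if it is everywhere symmetric and positive
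definite.
\item[(ii)] If $\varepsilon\neq\delta$, then $\Gamma$ is the friction field of a
stable neutral model if and only if $\Gamma\in\cF$ and $\Gamma$ is a
null-homotopic map into $\GL_d^+$.
\end{enumerate}
\end{theorem}

The models are products of the following \emph{layers}. Let
$g,m:\Theta\to\R^p$ be smooth with $|m_j|<1$, and let $\sigma>0$. The state is
$z\in\{\pm1\}^p$. The coordinate $z_j$ changes sign at rate
$\frac\sigma2(1-z_jm_j(\theta))$, and the reward is
\[
r_\theta(z):=\sigma\,g(\theta)\cdot(z-m(\theta)).
\]
Since $Q_\theta z_j=\sigma(m_j-z_j)$, the stationary mean of $z$ is $m$. The layer
is therefore neutral, and
\begin{equation}\label{eq:layerT}
w_\theta(z)=g(\theta)\cdot z,
\qquad
T(\theta,s)=\frac{\sigma}{\sigma+s}\,(\partial m)^\top\partial g .
\end{equation}
Along a complete solution the critic has the form $w(z)=y\cdot z$. If $x$ is the
mean of $z$ under $\mu$, then
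\begin{equation}\label{eq:layer}
\delta\dot x=\sigma(m-x),\qquad
\varepsilon\dot y=\sigma(g-y),\qquad
\nabla_\theta L=\sigma\bigl[(\partial g)^\top(x-m)+(\partial m)^\top(y-g)\bigr].
\end{equation}
The friction of a layer does not depend on $\sigma$, while the largest force it
can exert is $O(\sigma)$. This is what lets us preserve global stability.

\begin{lemma}\label{lem:layer}
Take a stable neutral model with friction field $\Gamma$. Put
$\beta:=(\varepsilon+\delta)|\partial g|_\infty|\partial m|_\infty$, and suppose
that $\beta|\Gamma^{-1}|_\infty\leq\frac12$. For all sufficiently small $\sigma$,
the product with the layer $(g,m,\sigma)$ is stable and has friction field
\[
\Gamma+\delta(\partial g)^\top\partial m+\varepsilon(\partial m)^\top\partial g .
\]
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $\sigma$. The formula follows from
\eqref{eq:layerT} and Lemma~\ref{lem:spectral}(iii). More generally, the layer
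adds to $\Gamma(\theta,s)$ a matrix of norm at most $\min\{\beta,C\sigma/|s|\}$.
The inverse $\Gamma(\theta,s)^{-1}$ is continuous and bounded on
$\Theta\times\{\re s\geq0\}$. Choose $s_0>0$ with
$\beta|\Gamma(\theta,s)^{-1}|\leq\frac34$ for $|s|\leq s_0$. The first bound gives
invertibility for $|s|\leq s_0$, and the second gives it for $|s|\geq s_0$ when
$\sigma$ is small. This proves (S2).

For (S1), take a complete solution of the product. The original model is driven
by the force $f=\nabla_\theta L$ of \eqref{eq:layer}. If $\delta>0$, then
\[
\frac{d}{dt}(x-m)=-\frac\sigma\delta(x-m)-\partial m\,\dot\theta ,
\]
and $x$ is an average of past values of $m$. Therefore
\[
|x-m|_\infty\leq2|m|_\infty,\qquad
\sigma\|x-m\|_0\leq\delta|\partial m|_\infty\|\dot\theta\|_0,\qquad
\bigl\|\tfrac{d}{dt}(x-m)\bigr\|_0\leq2|\partial m|_\infty\|\dot\theta\|_0 .
\]
These bounds are trivial if $\delta=0$. The same bounds hold with
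$(y,g,\varepsilon)$ in place of $(x,m,\delta)$. Hence
\[
|f|_\infty\leq C\sigma,\qquad
\|f\|_0\leq\beta\|\dot\theta\|_0,\qquad
\|\dot f\|_0\leq C\sigma\|\dot\theta\|_0 .
\]
Lemma~\ref{lem:response} with $f_1=f$ and $\gamma=0$ gives
$\|\dot\theta\|_0\leq(\frac12+C\sigma)\|\dot\theta\|_0$. For small $\sigma$ this
forces $\|\dot\theta\|_0=0$, and then $\xi(0)=0$ by \eqref{eq:lag}. The attractor
is thus contained in $\cE$. It contains $\cE$ because $\cE$ consists of
equilibria.
\end{proof}

The next lemma shows that layers supply every increment we need. Its proof is
Nash's method for the linearized isometric embedding problem \cite{Nash}.

\begin{lemma}\label{lem:factor}
There is a smooth $m:\Theta\to(-1,1)^p$ such that every $F\in\cF$ equals
$(\partial g)^\top\partial m$ for some smooth $g$.
\end{lemma}

\begin{proof}
Let the components of $m$ be the real and imaginary parts of
$\frac12e^{i\theta_k}$ and $\frac12e^{i(\theta_k+\theta_l)}$ for $k<l$. The vectors
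$\partial_km$ and $\partial_k\partial_lm$, $k\leq l$, are linearly independent at
every point. Indeed, suppose that a real operator
$\sum a_k\partial_k+\sum_{k\leq l}b_{kl}\partial_k\partial_l$ annihilates $m$ at a
point. The function $e^{i\theta_k}$ gives $a_k=b_{kk}=0$, and then
$e^{i(\theta_k+\theta_l)}$ gives $b_{kl}=0$.

If $\sk F=d\alpha$, then $\partial_k\alpha_l-F_{kl}$ is symmetric in $k,l$. Let
$g$ be the pointwise least-norm solution of
\[
g\cdot\partial_lm=\alpha_l,\qquad
g\cdot\partial_k\partial_lm=\partial_k\alpha_l-F_{kl}.
\]
It is smooth. Differentiating the first equation and subtracting the second gives
$\partial_kg\cdot\partial_lm=F_{kl}$.
\end{proof}

The last ingredient is topological and is proved in Section~\ref{sec:convex}.

\begin{proposition}\label{prop:h}
Let $Y:\Theta\to\GL_d^+$ be smooth and null-homotopic.
\begin{enumerate}
\item[(a)] If $d\geq2$ and $Y\in\cF$, then a smooth path of $\GL_d^+$-valued
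fields in $\cF$ joins $\eta^{-1}I$ to $Y$.
\item[(b)] If $d\geq3$ and $X$ is a smooth vector field with nondegenerate zeros,
then there is a null-homotopic $\Gamma:\Theta\to\GL_d^+$ in $\cF$ with
$\Gamma X=YX$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
We begin with necessity. Every friction field satisfies $\sk\Gamma=d\alpha$ with
$\alpha_l=(\delta-\varepsilon)\,w_\theta\cdot\partial_l\mu_\theta$. By (S2), the
fields $\Gamma(\cdot,s)$ for real $s\in[0,\infty]$ form a homotopy of invertible
fields from $\Gamma$ to $\eta^{-1}I$. If $\varepsilon=\delta$, these fields are
symmetric by \eqref{eq:Gamma}. Their eigenvalues cannot cross zero, so $\Gamma$
is positive definite.

For sufficiency, join $\eta^{-1}I$ to $\Gamma$ by a path of invertible fields in
$\cF$. In case (i), and when $d=1$, use the line segment. Otherwise use
Proposition~\ref{prop:h}(a). Replace the path by an inscribed polygon so fine that
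all its fields are still invertible, and let $\kappa$ bound the norms of their
inverses.

Let $D\in\cF$ be the increment along one edge. The equation
$\delta F+\varepsilon F^\top=D$ has the solution
\[
F=\frac{D}{2\delta}\quad\text{in case (i)},
\qquad
F=\frac{\delta D-\varepsilon D^\top}{\delta^2-\varepsilon^2}
\quad\text{in case (ii)},
\]
and $F\in\cF$. Write $F=(\partial g)^\top\partial m$ by Lemma~\ref{lem:factor}.
Choose a positive integer
$n\geq2\kappa(\varepsilon+\delta)|\partial g|_\infty|\partial m|_\infty$. Then $n$
applications of Lemma~\ref{lem:layer} with the data $(g/n,m)$, each with its own
sufficiently small $\sigma$, move the friction field along this edge and preserve
stability. Starting from the one-state model and traversing all edges, we reach
$\Gamma$ after finitely many layers.
\end{proof}

\begin{corollary}\label{cor:reversal}
Let $d$ be even, $\eta>0$ and $\varepsilon\neq\delta$. There is a neutral model
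with the following property. Take any model with a Morse objective $J$, multiply
its rewards by $c$, and form the product, whose objective is $cJ$. For all
sufficiently small $c>0$, the flow on the global attractor satisfies
\[
\dot\theta=-\eta c\,\nabla J+O(c^2|\nabla J|).
\]
Every solution converges, and for almost every initial condition the limiting
policy is a local minimum of $J$.
\end{corollary}

\begin{proof}
The constant field $-\eta^{-1}I$ lies in $\cF$ and has positive determinant. Apply
Theorem~\ref{thm:class}, Theorem~\ref{thm:reduction} with Remark~\ref{rem:task},
and Corollary~\ref{cor:definite}.
\end{proof}

For $J=-\sum_k\cos\theta_k$, for example, almost every trajectory converges to the
unique worst policy. Since $\det\Gamma>0$, a negative definite friction field is
impossible in odd dimension.

\begin{remark}
Corollary~\ref{cor:reversal} can be proved without Proposition~\ref{prop:h}. Let
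$\eta Y$ be block diagonal, with $j$th block the planar rotation by the angle
$\phi+b\sin\theta_{2j-1}$. Then $Y\in\cF$ exactly when the mean of
$\sin(\phi+b\sin t)$ vanishes. This mean is $\mathrm J_0(b)\sin\phi$, where
$\mathrm J_0$ is the Bessel function. If $b_0$ is a zero of $\mathrm J_0$, the path
$(\phi,b):(0,0)\to(0,b_0)\to(\pi,b_0)\to(\pi,0)$ joins $\eta^{-1}I$ to
$-\eta^{-1}I$ through invertible fields in $\cF$.
\end{remark}

For a single objective in dimension at least three, the exactness condition
imposes no restriction on the dynamics.

\begin{theorem}\label{thm:fields}
Let $d\geq3$, $\varepsilon\neq\delta$, and let $J$ be Morse. A vector field $X$
equals $\Gamma^{-1}\nabla J$ for the friction field $\Gamma$ of a stable neutral
model if and only if $X=M\nabla J$ for a smooth null-homotopic map
$M:\Theta\to\GL_d^+$. In particular, on a closed ball containing no critical point
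of $J$, the reduced field can be any smooth nowhere vanishing vector field.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:class}. Conversely, $X=M\nabla J$ has
nondegenerate zeros. Proposition~\ref{prop:h}(b) with $Y=M^{-1}$ gives a field
$\Gamma$ with $\Gamma X=\nabla J$, and Theorem~\ref{thm:class} realizes it.

For the last assertion, extend the prescribed field $V$ to a slightly larger open
ball on which neither $V$ nor $\nabla J$ vanishes. The matrices $M\in\GL_d^+$ with
$M\nabla J=V$ form a fiber bundle over this ball, which has a smooth section.
Compose the section with a smooth map from $\Theta$ into the larger ball that
fixes the smaller one. The result is null-homotopic.
\end{proof}

\section{Convex integration}\label{sec:convex}

It remains to prove Proposition~\ref{prop:h}. We use the fundamental lemma of
convex integration \cite[Section~2.4]{Gro}, in the following smooth form
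\cite{DMN}.

\begin{lemma}[Gromov]\label{lem:loops}
Let $U$ be an open ball, $V$ a finite-dimensional vector space, and
$\Omega\subset U\times V$ an open set with fibers $\Omega_x$. Let
$y,\bar y:U\to V$ be smooth maps that agree outside a compact set. Suppose that
$y(x)\in\Omega_x$ and that $\bar y(x)$ lies in the convex hull of the connected
component of $\Omega_x$ containing $y(x)$. Then there is a smooth family
$\ell_u(x,t)\in\Omega_x$, with $u\in[0,1]$ and $t\in\R/2\pi\Z$, such that
$\ell_0(x,t)=y(x)$, the mean of $\ell_1(x,\cdot)$ is $\bar y(x)$, and
$\ell_u(x,t)=y(x)$ for $x$ outside a compact subset of $U$.
\end{lemma}

Its hypothesis will come from a fact of linear algebra.

\begin{lemma}\label{lem:ample}
Let $n\geq2$, and let $\cL$ be the affine space of $n\times n$ matrices
$\left(\begin{smallmatrix}a&b^\top\\ b'&W\end{smallmatrix}\right)$ in which
$a\in\R$ and $\sk W$ is prescribed. Every connected component of
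$\cL\cap\GL_n$ has convex hull $\cL$.
\end{lemma}

\begin{proof}
Fix a component $\mathcal C$. The determinant equals
$a\det W-b^\top\adj(W)b'$ and has a constant sign on $\mathcal C$. For invertible
$W$, let $H_W$ be the set of triples $(a,b,b')$ that give this sign. It is one side
of the graph $a=b^\top W^{-1}b'$, so it is connected. Every triple is the midpoint
of two points $(a,b\pm tv,b'\pm tv')$ of $H_W$: choose $v^\top W^{-1}v'$ with the
appropriate sign and take $t$ large.

Let $\mathcal W$ be the set of invertible blocks $W$ with
$H_W\times\{W\}\subset\mathcal C$. It is nonempty, because $\mathcal C$ is open and
a small multiple of $I$ may be added to any block. Let $W\in\mathcal W$ and
$v\in\R^{n-1}$. The line $W+tvv^\top$ contains at most one singular block. Over
each interval of invertible blocks, the sets $H_{W+tvv^\top}$ form a connected
set. At the singular block the corank is one and the adjugate is nonzero, so some
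triple gives a determinant of the required sign. This triple connects the two
intervals. Thus every invertible block on the line belongs to $\mathcal W$.

Choose matrices $v_jv_j^\top$ that span the symmetric matrices. For generic $t_j$,
all partial sums of $W+\sum_jt_jv_jv_j^\top$ are invertible. So $\mathcal W$ is
dense among the blocks with the prescribed skew part. The convex hull of
$\mathcal C$ is therefore dense in $\cL$, and a dense convex subset of a
finite-dimensional affine space is the whole space.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:h}]
We treat both parts together. In each case we define an open base $\mathcal B$, a
bundle $\cV$ of allowed changes of $Y$, and a class of \emph{good} vectors $\nu$.

In case (a), extend $Y$ to a smooth homotopy on $[0,1]\times\Theta$ that starts
at $\eta^{-1}I$ and is constant in the homotopy parameter near both ends. Choose
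a smooth family $\alpha$ with $\sk Y=d\alpha$ near the ends, where $d$ acts only
in $\theta$. Put $\mathcal B:=(0,1)\times\Theta$ and $\cV:=\R^{d\times d}$. Call
every $\nu\neq0$ good.

In case (b), put $\mathcal B:=\{X\neq0\}$ and
$\cV_\theta:=\{V:VX(\theta)=0\}$. Call $\nu$ good at $\theta$ if $\nu\cdot X\neq0$
and $\nu$ is not parallel to $YX$. Near a zero $\theta_*$, the components of $X$
are local coordinates. Hence $\sk Y-\sk Y(\theta_*)=2\sum_jX_jK_j$ with smooth
skew matrices $K_j$. The field
\[
V:=\sum_j\bigl(X_jK_j-K_jXe_j^\top-e_j(K_jX)^\top\bigr)
\]
satisfies $VX=0$, $V(\theta_*)=0$, and $\sk V=\sk Y-\sk Y(\theta_*)$. Subtract
$V$ from $Y$, using a cutoff with small support. This preserves $YX$,
invertibility and the homotopy class, and makes $\sk Y$ constant near $\theta_*$.
After doing so at every zero, choose $\alpha$ with $d\alpha=\sk Y$ near the zeros.

In both cases the defect $D:=\sk Y-d\alpha$ has compact support in $\mathcal B$.
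We shall remove it by changing $\alpha$ and adding sections of $\cV$ to $Y$, all
with compact support in $\mathcal B$. The map $\sk$ from $\cV$ to the skew
matrices has a smooth right inverse $R$. In case (a) take $RK=K/2$, and in case
(b) take
\[
RK=\frac12\Bigl(K-\frac{KXX^\top+X(KX)^\top}{|X|^2}\Bigr).
\]
Write $\nu\wedge b:=\nu b^\top-b\nu^\top$, and let $\cV^\nu$ be the subbundle of
those $V\in\cV$ with $\sk V\in\nu\wedge\R^d$. Equivalently, the bilinear form $V$
is symmetric on $\nu^\perp$.

We claim that, at a point where $\nu$ is good, every component of the set of
invertible matrices in $Y+\cV^\nu$ has convex hull $Y+\cV^\nu$. In case (a) this is
Lemma~\ref{lem:ample}, in an orthogonal basis starting with $\nu$. In case (b),
write the bilinear forms in a basis $X,f_2,\dots,f_d$, where the $f_j$ span
$\nu^\perp$, $f_2\cdot YX=1$, and $f_j\cdot YX=0$ for $j\geq3$. Then $Y+\cV^\nu$
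consists of the matrices with a fixed first column $(h,1,0,\dots,0)^\top$ and a
fixed skew part in the lower right block. Subtract $h$ times the second row from
the first, and delete the second row and the first column. This is an affine
surjection onto a space $\cL$ of size $n=d-1\geq2$, and it preserves the
determinant up to sign. The claim follows from Lemma~\ref{lem:ample}.

Near each point of $\mathcal B$ there is a basis of good integer vectors. A
partition of unity therefore writes $D$ as a finite sum of terms $\nu\wedge b$.
In each term $\nu\in\Z^d$, and $b$ has compact support in a ball
$U\subset\mathcal B$ on which $\nu$ is good. We remove one term at a time.

Trivialize $\cV^\nu$ over $U$. Apply Lemma~\ref{lem:loops} to the invertible
matrices in $Y+\cV^\nu$, with $y=Y$ and $\bar y=Y-R(\nu\wedge b)$. We may write
\[
\sk\bigl(\ell_1(x,t)-\bar y(x)\bigr)=\nu\wedge a(x,t),\qquad a\perp\nu .
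\]
The function $a$ is smooth, compactly supported in $x$, and has mean zero in $t$.
Thus $\hat a(x,t):=\int_0^ta(x,s)\,ds$ is periodic in $t$. For a large integer $k$,
put
\[
Y'(x):=\ell_1(x,k\nu\cdot\theta),
\qquad
\alpha'(x):=\alpha(x)+k^{-1}\hat a(x,k\nu\cdot\theta).
\]
Then $d\alpha'=d\alpha+\nu\wedge a(x,k\nu\cdot\theta)+e_k$, where the skew error
$e_k$ has compact support in $U$ and is uniformly $O(1/k)$. The field
$Y'':=Y'+Re_k$ satisfies
\[
\sk Y''-d\alpha'=D-\nu\wedge b .
\]
The values of the loops lie in a compact subset of $\GL_d^+$ that does not depend
on $k$. For large $k$, the field $Y''$ is therefore invertible and homotopic to
$Y'$, and $\ell_u$ gives a homotopy from $Y$ to $Y'$. Moreover, $Y''-Y$ is a
compactly supported section of $\cV$. So the ends in case (a), the field $YX$ in
case (b), and the good vectors are all unchanged. After finitely many steps the
defect vanishes.
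\end{proof}

\section{A two-state example}

The friction field already matters for two states and a boxed log-linear policy.
Take $d=2$, $\eta=1$, $\delta=2$, and a perfect critic, $\varepsilon=0$. Put
$\vartheta_k=\sin\theta_k\in[-1,1]$ and $v_k=\tanh\vartheta_k$. The state is
$z=\pm1$. An action consists of four signs, drawn with probability proportional
to
\[
\exp\bigl((a_1+a_1')\vartheta_1+(a_2+a_2')\vartheta_2\bigr).
\]
The state flips at rate $\frac12(1-\frac12za_2)$, and the reward is
\[
8a_1\bigl(z-\tfrac12a_2\bigr)+\tfrac c2\,(a_1a_1'+a_1a_2+a_2a_2').
\]
This is a single layer with $\sigma=1$, $g=8v_1$ and $m=v_2/2$, perturbed so that
its objective is $cJ$ with $J=\frac12(v_1^2+v_1v_2+v_2^2)$. The point
$\vartheta=0$ is the unique worst policy, and it repels under gradient ascent.

At $\theta=0$, formulas \eqref{eq:Gamma} and \eqref{eq:layerT} give
\[
\Gamma(0,s)=\begin{pmatrix}1&\frac{8}{1+2s}\\0&1\end{pmatrix},
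\qquad
\nabla^2J=\begin{pmatrix}1&\frac12\\ \frac12&1\end{pmatrix},
\qquad
\Gamma^{-1}\nabla^2J=\begin{pmatrix}-3&-\frac{15}2\\ \frac12&1\end{pmatrix}.
\]
The last matrix has trace $-2$ and determinant $\frac34$, so it is Hurwitz. The
added reward does not depend on $z$ and leaves $\Gamma(0,s)$ unchanged. By
Lemma~\ref{lem:spectral}(ii), any eigenvalue of the full system with
$\re s\geq0$ is a root of
\[
2s^3+(1-4c)s^2+\bigl(2c+\tfrac32c^2\bigr)s+\tfrac34c^2 .
\]
The Routh--Hurwitz criterion excludes such roots when $c>0$ and $1-4c-3c^2>0$. For
every $0<c\leq\frac15$, the worst policy is therefore exponentially stable.

\section{Discussion}

A slowly moving policy, a nearly stationary population and a nearly exact critic
do not together imply that the learner follows the policy gradient. The lag is
proportional to the velocity of the policy, so it enters the actor equation at
the same order as the velocity itself. What controls the correction is the size
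of $\eta(\varepsilon+\delta)|\partial w_\theta||\partial\mu_\theta|$. When this
quantity is not small, the direction of learning is protected by the symmetry
$\varepsilon=\delta$, under which the critic performs Bellman updates at the rate
at which the population makes transitions. A faster critic loses this protection.

These results are consistent with the limit theorems of \cite{Pry} and with
two-timescale theory. For a fixed model, $\eta\Gamma\to I$ when $\eta\to0$ or when
$\varepsilon,\delta\to0$. Theorem~\ref{thm:class} shows that no choice of these
constants with $\varepsilon\neq\delta$ is safe for all models.

The environments in the general construction are large and have widely separated
rates, and we give no estimate of their size or of $c_0$. They also use periodic
logits. With box confinement, $\Gamma=\eta^{-1}I$ at every vertex of the box, so
the reversal cannot extend to the whole parameter set. It remains open how many
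states a global reversal requires, what the classification becomes for a critic
weighted by the visit frequencies, and how the reversed attractor behaves under
the sampling noise of a finite population.

\begin{thebibliography}{99}

\bibitem{Ben} M.~Bena\"im, Dynamics of stochastic approximation algorithms,
\emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999.

\bibitem{BR} M.~V. Berry and J.~M. Robbins, Chaotic classical and half-classical
adiabatic reactions: geometric magnetism and deterministic friction,
\emph{Proc. R. Soc. Lond. A} 442 (1993).

\bibitem{BHV} M.~Bonazzoli, H.~Haddar and T.~A. Vu, Convergence analysis of
multi-step one-shot methods for linear inverse problems, arXiv:2207.10372.

\bibitem{CZ} X.~Chen and L.~Zhao, Finite-time analysis of single-timescale
actor-critic, arXiv:2210.09921.

\bibitem{DMN} F.~van Doorn, P.~Massot and O.~Nash, Formalising the $h$-principle
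and sphere eversion, \emph{Proc. CPP}, 2023.

\bibitem{Fen} N.~Fenichel, Geometric singular perturbation theory for ordinary
differential equations, \emph{J. Differential Equations} 31 (1979).

\bibitem{Goz} I.~G\"ozel, Learning suffers more than the policy class under
partial observability: a closed-form analysis, arXiv:2608.07228.

\bibitem{Gri} A.~Griewank, Projected Hessians for preconditioning in one-step
one-shot design optimization, in \emph{Large-Scale Nonlinear Optimization},
Springer, 2006.

\bibitem{Gro} M.~Gromov, \emph{Partial Differential Relations}, Springer, 1986.

\bibitem{HC} I.~Hamza and Z.~Chen, Achieving $\epsilon^{-2}$ sample complexity for
single-loop actor-critic under minimal assumptions, arXiv:2605.13639.

\bibitem{KB} V.~R. Konda and V.~S. Borkar, Actor-critic-type learning algorithms
for Markov decision processes, \emph{SIAM J. Control Optim.} 38 (1999).

\bibitem{KT} V.~R. Konda and J.~N. Tsitsiklis, On actor-critic algorithms,
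\emph{SIAM J. Control Optim.} 42 (2003).

\bibitem{Mar} P.~Marion et al., Implicit diffusion: efficient optimization through
stochastic sampling, arXiv:2402.05468.

\bibitem{Mor} L.~Moreau, Stability of continuous-time distributed consensus
algorithms, \emph{Proc. IEEE CDC}, 2004.

\bibitem{Nash} J.~Nash, The imbedding problem for Riemannian manifolds,
\emph{Ann. of Math.} 63 (1956).

\bibitem{NT} C.~Nota and P.~S. Thomas, Is the policy gradient a gradient?,
\emph{Proc. AAMAS}, 2020.

\bibitem{OG} A.~Olshevsky and B.~Gharesifard, A small gain analysis of single
timescale actor critic, arXiv:2203.02591.

\bibitem{Pry} V.~Prytula, Global attractors and fast-slow reduction for
finite-state actor-critic mean dynamics, arXiv:2604.13259.

\bibitem{Pyr} K.~Pyragas, Continuous control of chaos by self-controlling
feedback, \emph{Phys. Lett. A} 170 (1992).

\bibitem{Rob} J.~C. Robinson, \emph{Infinite-Dimensional Dynamical Systems},
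Cambridge University Press, 2001.

\bibitem{Shub} M.~Shub, \emph{Global Stability of Dynamical Systems}, Springer,
1987.

\bibitem{SC} D.~A. Sivak and G.~E. Crooks, Thermodynamic metrics and optimal
paths, \emph{Phys. Rev. Lett.} 108 (2012).

\end{thebibliography}

\end{document}
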